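# How Much Does Momentum Help Online Associative Memory? Sharp Exponents for the Random-Query Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare optimally tuned momentum with the optimally tuned delta rule in an associative memory that is read at a random time. The keys lie within an angle of order $\varepsilon$ of one another and arrive along a Markov chain, with $\rho$ transitions expected before the query. Earlier work orders particular rules at fixed $\rho$, where their risks differ by $O(\varepsilon^2)$. We determine the best risk of each family up to constants, uniformly in $\rho\ge1$. It has the form $1/(1+\rho\varepsilon^\nu)$. For any number of keys and any irreducible chain, delta flows have $\nu=2$. Momentum flows have $\nu=1$ from weak initial errors and $\nu=4/3$ from the worst initial error. With one update per token and mixing access, the same exponents separate momentum from all gain schedules in $[0,2]$. For two alternating keys, over-relaxation reaches $\nu=1$, and discrete momentum reaches $\nu=1/2$ from weak errors. We also prove that, given the same initial projection, momentum beats the reflect–project rule for every nonzero initial error, simultaneously for all large $\rho$ and small $\varepsilon$.

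## 1 Introduction

A fast-weight memory answers a key $k$ with $Wk$ and revises $W$ as key–value pairs arrive. The delta rule does so by a gradient step on the newest pair (Widrow & Hoff, 1960; Schlag et al., 2021). Titans (Behrouz et al., 2025) passes these steps through a heavy-ball buffer (Polyak, 1964). For a unit key,

$$S^+=\eta S+\theta\,(v-Wk)k^\top,\qquad W^+=W+S^+. \tag{1}$$

Anonymous (2026) proposed judging such rules by their error at a random query time under Markov access. Their main result, Theorem 3.6, treats two keys at half-angle $\arctan\varepsilon$. For one momentum flow and switching rates between about $1.79$ and $5.91$, it shows that momentum beats all delta flows from the weak direction and is beaten by a momentum-free reflect–project rule. Their Proposition 4.2 compares fixed rules for $K$ keys under reversible access.

Both results send $\varepsilon\to0$ with the rule and the rate held fixed. In that limit every rule retains $1-O(\varepsilon^2)$ of the weak error. Tuning at fixed $\varepsilon$ and momentum with one update per token are studied there only numerically. This leaves the following question open.

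*How much retrieval error can each family remove when it is tuned to the key separation and the switching rate?*

We answer it with matching upper and lower bounds (Table 1). The lower bounds cover all momentum parameters, including stiff and unstable ones, and reversibility is not needed.

**Table 1.** The exponent $\nu$ in the tuned risk $\asymp1/(1+\rho\varepsilon^\nu)$. Smaller is better.

| Family | Access | Weak errors | Worst error |
|---|---|---|---|
| Delta flows | irreducible | $2$ | $2$ |
| Momentum flows | irreducible | $1$ | $4/3$ |
| Gain schedules in $[0,2]$ | mixing | $2$ | $2$ |
| Discrete momentum | mixing | $1$ | $4/3$ |
| Gain schedules in $[0,2]$ | two alternating keys | $1$ | $1$ |
| Discrete momentum | two alternating keys | $1/2$ | $1$ |

The gaps can be of order one. At $\rho=\varepsilon^{-3/2}$, reflect–project and all delta flows retain $1-O(\sqrt\varepsilon)$ of a weak error. Tuned momentum flows have risk of order $\varepsilon^{1/2}$ from weak errors and $\varepsilon^{1/6}$ in the worst case.

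Section 3 treats two keys and Section 4 treats $K$ keys. Appendices A–C contain the proofs, and Appendix D discusses related work.

## 2 Preliminaries

### 2.1 Access model and retrieval risk

We use the model of Anonymous (2026). Values are generated by a fixed memory $W_\star$, and the rows of $W-W_\star$ evolve separately, so we follow one error row $f\in\mathbb R^d$ with $d\ge2$. The keys are

$$k_i=\frac{(1,\varepsilon u_i)}{\sqrt{1+\varepsilon^2|u_i|^2}},\qquad u_i\in\mathbb R^{d-1},\quad i=1,\dots,K,$$

and $e_{\rm s}=(1,0)$ is the strong direction.

A Poisson clock rings at rate $\rho\ge1$. At each ring the active index $X$ moves according to a transition matrix $T$. The chain starts from its stationary law $\pi$.

**Assumption 2.1.** The matrix $T$ is irreducible, and the covariance of the $u_i$ under $\pi$ is positive definite.

We call $T$ *mixing* if its norm on the mean-zero functions in $L^2(\pi)$ is below one. This includes independent sampling and all aperiodic reversible chains, such as uniform moves to another key when $K\ge3$.

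The query time $Q\sim{\rm Exp}(1)$ is independent of the access process. The retrieval risk of a rule $a$ is

$$R_a(f_0)=\mathbb E\,|f(Q)|^2 .$$

A *weak error* is a unit vector orthogonal to $e_{\rm s}$ or to one of the keys. We write $\mathcal W$ for the set of weak errors.

Throughout, $\varepsilon\le\varepsilon_0$. The threshold $\varepsilon_0$, the positive constants $c,C$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $T$ and the $u_i$.

### 2.2 Memory updates

Let $k$ denote the active key.

**Definition 2.1 (Flows).** The family $\mathcal D$ consists of the delta flows $\dot f=-\gamma_tkk^\top f$ with a locally integrable, possibly adaptive, rate $\gamma_t\ge0$. The family $\mathcal H$ consists of the momentum flows $H(\alpha,\beta)$, with $\alpha,\beta>0$, defined by $\ddot f+\alpha\dot f+\beta kk^\top f=0$ and $\dot f_0=0$.

**Definition 2.2 (Discrete rules).** A discrete rule updates once at time $0$ and once at each ring. The family $\mathcal G$ applies $f\mapsto f-\theta_nkk^\top f$ with any deterministic sequence $\theta_n\in[0,2]$. It contains projection $\rm P$, with gains $1,1,\dots$, and reflect–project $\rm RP$, with gains $1,2,1,2,\dots$. The family $\mathcal M$ consists of the rules $M(\theta,\eta)$ in (1), with $\theta>0$, $\eta\in[0,1)$ and $S_0=0$.

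The number $N$ of rings before $Q$ is geometric with mean $\rho$ and independent of the visited keys. Discrete rules therefore also describe one update per token with a geometric query time.

**Definition 2.3 (Risk exponents).** A family $\mathcal F$ has *weak exponent* $\nu$ if, uniformly in $\rho\ge1$ and $\varepsilon\le\varepsilon_0$,

$$\inf_{a\in\mathcal F}\inf_{f_0\in\mathcal W}R_a(f_0)\asymp\inf_{a\in\mathcal F}\sup_{f_0\in\mathcal W}R_a(f_0)\asymp\frac1{1+\rho\varepsilon^\nu}.$$

It has *worst-case exponent* $\nu$ if $\inf_{a\in\mathcal F}\sup_{|f_0|=1}R_a(f_0)\asymp1/(1+\rho\varepsilon^\nu)$ on the same range.

## 3 Retrieval Risk Exponents in the Two-Key Setting

**The two-key setting.** Let $k_\pm=(\cos\varphi,\pm\sin\varphi)$ with $\tan\varphi=\varepsilon$, and let every ring exchange the two keys. The flows are covered by Theorem 4.2 below. The chain is periodic, however, and the discrete rules can exploit this.

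**Theorem 3.1 (Alternating keys).** *In the two-key setting, $\mathcal G$ has weak and worst-case exponent $1$. The family $\mathcal M$ has weak exponent $1/2$ and worst-case exponent $1$.*

The upper bounds use

$$\theta=\frac{2(1+\eta)}{1+\sin2\varphi},\qquad\text{with}\quad\eta=0\quad\text{or}\quad\eta=\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Big)^2. \tag{2}$$

The choice $\eta=0$ and its convergence rate are classical (Young, 1954; Fält & Giselsson, 2017).

**Mechanism.** A gain near $2$ makes the strong coordinate change sign in step with the keys, so it resonates with the weak coordinate. With $\eta$ near $1$ and $\theta$ near $4$, each coordinate has an almost double characteristic root. A coupling of size $\varepsilon$ then moves the roots by $\sqrt\varepsilon$.

## 4 Retrieval Risk Exponents and Ordering in the $K$-Key Setting

**Momentum with little friction.** One estimate covers both update protocols.

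**Proposition 4.1 (Momentum risk).** *There are constants $\beta_0,C_1>0$ such that, for $C_1\varepsilon\le\alpha\le\beta_0$, both $a=H(\rho\alpha,\rho^2\beta_0)$ and $a=M(\beta_0,1-\alpha)$ satisfy*

$$\sup_{f_0\in\mathcal W}R_a(f_0)\lesssim\frac{\alpha}{\rho\varepsilon^2},\qquad \sup_{|f_0|=1}R_a(f_0)\lesssim\frac1\rho\Big(\frac\alpha{\varepsilon^2}+\frac1{\alpha^2}\Big).$$

**Mechanism.** Momentum removes weak error at rate $\varepsilon^2/\alpha$ per ring. A strong error oscillates for about $1/\alpha$ rings, during which the random keys convert it into weak error of variance $\varepsilon^2/\alpha^3$. Removing that error contributes $1/\alpha^2$ to the accumulated risk. The two terms balance at $\alpha=\varepsilon^{2/3}$.

**The tuned families.** Our main result shows that this balance cannot be avoided.

**Theorem 4.2 (Sharp exponents).** *Under Assumption 2.1:*

*(i) $\mathcal D$ has weak and worst-case exponent $2$.*

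*(ii) $\mathcal H$ has weak exponent $1$ and worst-case exponent $4/3$.*

*If $T$ is mixing, then also:*

*(iii) $\mathcal G$ has weak and worst-case exponent $2$.*

*(iv) $\mathcal M$ has weak exponent $1$ and worst-case exponent $4/3$.*

**The strict ordering.** The weak exponents separate the families when $\rho\varepsilon$ is large. The next result also covers small and intermediate $\rho\varepsilon$.

Following Anonymous (2026, Appendix D.3.2), the *matched* version $a^{\rm m}$ of a momentum rule $a$ begins with a gain-one update on the first key and then runs $a$ from zero momentum. For a discrete rule, this projection replaces the first update.

**Theorem 4.3 (Uniform strict ordering).** *There is $\rho_0$ such that the following holds for all $\rho\ge\rho_0$ and $\varepsilon\le\varepsilon_0$. Let $a$ be either rule of Proposition 4.1 with $\alpha=\max\{C_1\varepsilon,1/\rho\}$. For every weak error $f_0$ and every $b\in\mathcal D\cup\{{\rm P},{\rm RP}\}$,*

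$$R_a(f_0)\le\frac1{1+c\min\{\rho\varepsilon,\rho^2\varepsilon^2\}}<\frac1{1+C\rho\varepsilon^2}\le R_b(f_0). \tag{3}$$

*If $T$ is mixing, this also holds for all $b\in\mathcal G$. Moreover, for every irreducible $T$,*

$$R_{a^{\rm m}}(f_0)<\min\{R_{\rm P}(f_0),R_{\rm RP}(f_0)\}\qquad\text{for every }f_0\ne0 .$$

For two keys, Anonymous (2026, Proposition D.5) showed that stiff momentum overtakes $\rm RP$ from the weak axis at order $\varepsilon^2$, on a range of $\varepsilon$ that depends on the parameters. They observed the matched comparison numerically. In Theorem 4.3, $\varepsilon_0$ is independent of $\rho$, and the ratio $R_b/R_a$ is at least of order $1/\varepsilon$ once $\rho\ge\varepsilon^{-2}$.

## 5 Factors Governing the Exponents

**Update granularity.** Under mixing access, flows and discrete momentum have the same exponents. Granularity then affects the tuned risk only through constants.

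**Access order.** Over-relaxation has exponent $1$ for two alternating keys and exponent $2$ under mixing access. Thus, when $\rho\varepsilon^{4/3}$ is large, a tuned constant gain beats all momentum flows in worst-case risk in the first setting. In the second, a tuned momentum flow beats all gain schedules.

**Initial error.** The matched rule turns every initial error into a multiple of a weak error. By Proposition 4.1, one projection therefore lowers the worst-case risk of momentum to $O(1/(\rho\varepsilon))$.

## 6 Limitations

We assume a noiseless target, a fixed dictionary shape and small $\varepsilon$, and we measure reconstruction error. The associative query is not treated. Constants, including $\rho_0$, are not optimized, so the exponents do not rank families that tie in Table 1. The family $\mathcal G$ excludes gains chosen from the observed keys. For discrete rules on non-mixing chains, matching bounds are proved only for two alternating keys.

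## 7 Conclusion

For nearly collinear keys under mixing access, the delta rule needs about $\varepsilon^{-2}$ transitions before its random-query risk becomes small. Tuned momentum needs about $\varepsilon^{-4/3}$, and about $\varepsilon^{-1}$ after one projection. These orders are sharp, and they are the same for continuous and per-token updates.

## A Notation and Auxiliary Results

### A.1 Coordinates and a common calculus

**Coordinates.** Rotate the axes by $O(\varepsilon)$ so that the first axis is parallel to $\sum_i\pi_ik_i$. Then

$$k_i=(1+O(\varepsilon^2),\ \varepsilon v_i),\qquad\mathbb E_\pi v=0,\qquad\Sigma:=\mathbb E_\pi vv^\top\succeq\sigma I$$

for a constant $\sigma>0$, because $v_i=u_i-\mathbb E_\pi u+O(\varepsilon)$. Write $f=(x,w)$ in these coordinates. Weak errors have $|x|\lesssim\varepsilon$. In the two-key setting no rotation is needed.

Let $L=T-I$, and let $\mathcal V$ be the space of $\pi$-mean-zero functions of the key index, with the $L^2(\pi)$ norm $|\cdot|$. By irreducibility, the eigenvalues of $L$ on $\mathcal V$ have negative real part.

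**Dynamics.** Rescale time so that the clock has rate $1$ and the query has rate $\lambda=1/\rho\le1$. Set $h=0$ for the flow $H(\rho\alpha,\rho^2\beta)$ and $h=1$ for the discrete rule $M(\beta,1-\alpha)$. The state is $(X,f,s)$, where the velocity $s=(p,q)$ starts at zero. For $h=1$, the state at step $n\ge0$ is recorded just before the update with key $X_n$.

For a function $Y$ of the state, let $DY$ be its time derivative ($h=0$) or forward difference ($h=1$) *with the key held fixed*. Put $Y^+=Y+hDY$. Then $D(YY')=Y\,DY'+(DY)\,Y'^+$, and both rules read

$$Ds=-\alpha s-\beta kr,\qquad Df=s^+,\qquad r=k\cdot f. \tag{4}$$

The generator is

$$\mathcal LY(i,f,s)=DY+\sum_jT_{ij}\big[Y(j,f^+,s^+)-Y(i,f^+,s^+)\big].$$

**Averages.** Let $\langle Y\rangle$ be the expectation at the query time if $h=0$, and at step $N$ if $h=1$. Put $\|Y\|=\langle|Y|^2\rangle^{1/2}$ and $F=\|f\|$.

The velocity $s^+$ is a causal convolution of $-kr$ with a nonnegative kernel of mass $\beta/\alpha$. Time delays do not increase $\|\cdot\|$, so

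$$\|s^+\|\le(\beta/\alpha)\|r\|,\qquad\|q^+\|\lesssim(\beta\varepsilon/\alpha)\|r\|. \tag{5}$$

If $F<\infty$, every $Y$ of degree at most two in $(f,s)$ is therefore integrable. Integration or summation by parts gives, for any law of $X_0$,

$$\langle\mathcal LY\rangle=\lambda\big(\langle Y\rangle-\mathbb EY_0\big). \tag{6}$$

Put $\Lambda=\lambda-L$ and $T_h=I+hL$. If $Y$ depends only on $(f,s)$ and $g$ only on the key index, then (6) yields

$$\langle(\Lambda g)Y\rangle=\langle(T_hg)DY\rangle+\lambda\,\mathbb E[g(X_0)Y_0],\qquad\langle Y^+\rangle=(1+h\lambda)\langle Y\rangle-h\lambda Y_0. \tag{7}$$

In particular, $\|s\|\le\|s^+\|$ and $\|q\|\le\|q^+\|$, and the risk is

$$R=\|f^+\|^2=F^2+h\lambda(F^2-|f_0|^2). \tag{8}$$

### A.2 Auxiliary lemmas

**Lemma A.1 (Reduction).** *Fix $\nu,\delta,\lambda_1,C_2>0$. Suppose that for all parameters and all $\lambda\in[C_2\varepsilon^\nu,\lambda_1]$, we have $F\ge\delta$ from every weak error. Then $R\gtrsim1/(1+\rho\varepsilon^\nu)$ from every weak error, for all parameters and all $\rho\ge1$. The same implication holds with both quantities maximized over unit errors.*

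*Proof.* Decrease $\lambda_1$ to at most $\delta^2/2$. By (8), $R\ge\delta^2/2$ on the stated interval. At fixed $(\alpha,\beta)$, the quantity $(1+h\lambda)R/\lambda$ is a discounted integral or sum of nonnegative terms, so it is nonincreasing in $\lambda$. This covers smaller $\lambda$.

If $\lambda\ge\lambda_1$, then $N=0$ with probability $\lambda/(1+\lambda)$. On this event the component of a weak error orthogonal to the first key is unchanged, so $R\gtrsim1$. ∎

**Lemma A.2 (Velocity and gain).** *If $F<|f_0|$, then $\|s^+\|^2\le4\beta\|r\|^2$. If also $h=1$, then $\beta\le2(2-\alpha)(1+\lambda)\le8$.*

*Proof.* Applying (6) to $f\cdot s$ and $|f|^2$, and using (7), gives

$$\|s^+\|^2=\beta\|r\|^2+(\lambda+\alpha)\langle f\cdot s\rangle,\qquad2(1+h\lambda)\langle f\cdot s\rangle-h\|s^+\|^2=\lambda(F^2-|f_0|^2)<0 .$$

For $h=0$ the claim follows. For $h=1$ we obtain

$$\|s^+\|^2\le\frac{2(1+\lambda)}{2-\alpha}\,\beta\|r\|^2 .$$

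Also $\beta\|r\|=\|s^+-(1-\alpha)s\|\le(2-\alpha)\|s^+\|$. Finally $\|r\|>0$, since otherwise $f$ is constant. Combining the two inequalities bounds $\beta$. ∎

**Lemma A.3 (Slow drift).** *If $0<b\le1/4$ and $\mathbb E[|f(Q)|^2\mid N]\ge1-b(N+1)$, then $R\ge1/(1+12b\rho)$.*

*Proof.* If $b\rho\le1/4$, then $R\ge1-2b\rho\ge1/(1+4b\rho)$. Otherwise let $n=\lfloor1/(2b)\rfloor\ge1/(4b)$. Then

$$R\ge\tfrac12\Pr(N<n)=\tfrac12\big(1-(1+\lambda)^{-n}\big)\ge\frac1{2+8b\rho}\ge\frac1{1+12b\rho}.\qquad∎$$

## B Proofs for the Two-Key Setting

*Proof of Theorem 3.1.*

**Step 1: generating functions.** By symmetry, take $k_+$ as the first key. Let $X(z)=\sum_n(-1)^nx_nz^n$ and $W(z)=\sum_nw_nz^n$. The recursion $f_{n+1}=(1+\eta)f_n-\eta f_{n-1}-\theta kk^\top f_n$, with $f_{-1}=f_0$, becomes

$$aW+\kappa X=(1-\eta z)w_0,\qquad bX-\kappa W=(1+\eta z)x_0,$$

where

$$a=(1-z)(1-\eta z)+\theta z\sin^2\varphi,\quad b=(1+z)(1+\eta z)-\theta z\cos^2\varphi,\quad\kappa=\theta z\sin\varphi\cos\varphi .$$

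With $\Delta=ab+\kappa^2$,

$$\Delta W=b(1-\eta z)w_0-\kappa(1+\eta z)x_0,\qquad\Delta X=\kappa(1-\eta z)w_0+a(1+\eta z)x_0. \tag{9}$$

**Step 2: upper bounds.** The gain in (2) gives

$$\frac{b-a}2=\kappa,\qquad\frac{a+b}2=1-(1+\eta)\frac{1-\varepsilon}{1+\varepsilon}z+\eta z^2,\qquad\Delta=\Big(\frac{a+b}2\Big)^2 .$$

For $\eta=0$, put $\zeta=(1-\varepsilon)/(1+\varepsilon)$, so that $\Delta=(1-\zeta z)^2$. On $|z|=1$ we have $|a|,|b|,|\kappa|\lesssim|1-\zeta z|$. By (9), $|X|+|W|\lesssim|1-\zeta z|^{-1}$ for every unit error.

For the second choice of $\eta$, put $\zeta=\sqrt\eta$. Then $(a+b)/2=(1-\zeta z)^2$ and $1-\zeta\asymp\sqrt\varepsilon$. On $|z|=1$, for a weak error,

$$|a|,\ |b|,\ |\kappa|,\ |x_0|\lesssim|1-\zeta z|^2,\qquad|1-\eta z|\le2|1-\zeta z| .$$

Again $|X|+|W|\lesssim|1-\zeta z|^{-1}$.

In both cases Parseval's identity gives $R\le\lambda\sum_n|f_n|^2\lesssim\lambda/(1-\zeta)$. This is $O(1/(\rho\varepsilon))$ and $O(1/(\rho\sqrt\varepsilon))$, respectively. When the bound exceeds one, use ${\rm P}\in\mathcal G\cap\mathcal M$.

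**Step 3: weak lower bounds.** A rule in $\mathcal G$ never increases $|f|$, so each update moves $w$ by $O(\varepsilon)$. Lemma A.3 gives $R\gtrsim1/(1+\rho\varepsilon)$.

For $\mathcal M$ we may assume $F<1$, so $\theta\le8$ by Lemma A.2. Applying (6) to $q$ and $w$,

$$\lambda(\lambda+\alpha)(\langle w\rangle-w_0)=-(1+\lambda)\theta\varepsilon\langle vr\rangle .$$

Hence $|w_0|\le(1+C\varepsilon/\lambda^2)F$. Lemma A.1 applies with $\nu=1/2$.

**Step 4: worst-case lower bound for $\mathcal M$.** Let $\lambda\ge\varepsilon$, and suppose $F\le\delta<1$ from both coordinate axes. By symmetry, these bounds also hold conditionally on the first key. Again $\theta\le8$.

At $z=1/(1+\lambda)$ the series converge absolutely and $(1-z)W=\langle w\rangle$. Thus (9) gives

$$(1-z)(1-\eta z)|b|\le\delta|\Delta|,\qquad(1-z)\kappa\le\delta|\Delta| .$$

Since $(1-z)(1-\eta z)\ge\lambda^2/4\ge\varepsilon^2/4$, we have $0<a\lesssim(1-z)(1-\eta z)$. For small $\delta$, the first inequality yields $|ab|\le|\Delta|/2$, so $|\Delta|\le2\kappa^2$. The second then gives $\lambda/2\le2\delta\kappa\le16\delta\varepsilon$, which is false for small $\delta$. Lemma A.1 applies with $\nu=1$. ∎

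## C Proofs for the $K$-Key Setting

### C.1 Momentum-free rules

**Lemma C.1.** *For every weak error, $R_b\ge1/(1+C\rho\varepsilon^2)$ for all $b\in\mathcal D\cup\{{\rm P},{\rm RP}\}$, and for all $b\in\mathcal G$ if $T$ is mixing. For $\rm P$ and $\rm RP$ this also holds conditionally on the first key. Moreover, $R_{\rm P}(f_0)\lesssim|f_0|^2/(1+\rho\varepsilon^2)$ for all $f_0$.*

*Proof.* **Step 1: flows, P and RP.** An update with gain $\theta\in[0,2]$ preserves $|f|\le1$ and satisfies

$$x^+=(1-\theta)x+O(\theta\varepsilon),\qquad w^+=w-\theta\varepsilon vx+O(\varepsilon^2). \tag{10}$$

Between rings, a delta flow acts as one update with gain $1-\exp(-\int\gamma_t\,dt)\in[0,1)$. For large $C$, gains in $[0,1]$ preserve $|x|\le C\varepsilon$. Under $\rm RP$, each projection resets $x$ to $O(\varepsilon)$, and the following reflection keeps it of that order. In all these cases $w$ moves by $O(\varepsilon^2)$ per ring on every path. Apply Lemma A.3.

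**Step 2: schedules.** The coordinate $x_n$ is determined by $X_0,\dots,X_{n-1}$. For $g\in\mathcal V$, the Markov property and (10) give

$$\mathbb E[g(X_n)x_n]=(1-\theta_{n-1})\,\mathbb E[(Tg)(X_{n-1})x_{n-1}]+O(\varepsilon|Tg|).$$

Iterating and using mixing,

$$|\mathbb E[g(X_n)x_n]|\lesssim\varepsilon\sum_{j\ge0}|T^jg|\lesssim\varepsilon|g| .$$

Take $g=v\cdot e$ with $e=w_0/|w_0|$. By (10), $\mathbb E[e\cdot w_n]\ge1-C(n+1)\varepsilon^2$. Apply Jensen's inequality and Lemma A.3.

**Step 3: upper bound for P.** Choose $n_0$ so that, from any state, the next $n_0$ updates visit every key with probability at least $c$. Consider such a block starting from $f$, and let $\ell=\sum r_n^2$ be its decrease in squared norm. The error moves by at most $\sqrt{n_0\ell}$ during the block. Hence $|k_j\cdot f|\le(1+\sqrt{n_0})\sqrt\ell$ for every $j$.

Since $\mathbb E_\pi(k\cdot f)^2\gtrsim\varepsilon^2|f|^2$, we get $\ell\gtrsim\varepsilon^2|f|^2$. Therefore $\mathbb E|f_n|^2\lesssim(1-c\varepsilon^2)^n|f_0|^2$. Average over $N$. ∎

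As $\gamma\to\infty$, the constant-rate flow converges to $\rm P$ at the query time. The propagators have norm at most one, so the risks converge uniformly over unit errors. Lemma C.1 thus proves Theorem 4.2(i) and (iii).

### C.2 Proof of Proposition 4.1

Let $\alpha\le\beta$, and put $\tau=\varepsilon/\alpha$ and $\gamma=\varepsilon^2/\alpha$. We first choose $\beta=\beta_0$ small, and then require $\tau\le1/C_1$ with $C_1$ large. In this proof the letter $C$ denotes constants independent of $\beta$, whereas $c$, $\lesssim$ and $O(\cdot)$ may depend on it. The law of $X_0$ is arbitrary. Until Step 5 we assume $F<\infty$.

Define

$$y=w+\frac{1-h\alpha}\alpha q,\qquad U=\|x\|+\|p\|+\varepsilon F,$$

$$I_0=\lambda\Big(|w_0|^2+\frac{|w_0||x_0|}\varepsilon+\frac{x_0^2}{\alpha^2}\Big),\qquad S^2=I_0+\tau^2F^2 .$$

By (4) and (5),

$$Dy=-\beta\tau vr,\qquad\|Dy\|+\|Dw\|+\|q\|\le C\tau U,\qquad\|Dq\|\le C\varepsilon U. \tag{11}$$

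**Step 1: decorrelation.** Fix $z\in\{w,q,y\}$. Let $J$ and $J'$ be the suprema of $|\langle(g\cdot z)x\rangle|$ and $|\langle(g\cdot z)p\rangle|$ over vector-valued mean-zero $g$ with $|g|\le1$. Put

$$E=\|Dz\|U+\beta\varepsilon\|z\|F+\lambda|z_0||x_0| .$$

The operator $\Lambda^{-1}$ is bounded on $\mathcal V$, uniformly in $\lambda$. Apply (7) with $\Lambda^{-1}g$ to $zp$ and to $zx$. Since $|Dp+\alpha p+\beta x|\le C\beta\varepsilon|f|$ and $Dx=p+hDp$,

$$J'\le C(\alpha J'+\beta J+E),\qquad J\le C(J'+\beta J+E).$$

For small $\beta$ this gives

$$J+J'\le CE. \tag{12}$$

**Step 2: the strong coordinate.** Let

$$V=(1-h\alpha)p^2+(\alpha-h\beta)xp+\beta x^2\asymp x^2+p^2 .$$

If $Dp=-\alpha p-\beta x$, direct expansion gives $DV=-\alpha V$ for both values of $h$. The actual $Dp$ has the additional term $-\beta\varepsilon v\cdot w+O(\varepsilon^2|f|)$. Hence

$$DV=-\alpha V+\varepsilon(v\cdot w)\,\ell(x,p)+O\big(\varepsilon^2|f|(|f|+|p|)\big),$$

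where $\ell$ is a fixed linear form with bounded coefficients. Now (6), (11) and (12) with $z=w$ give

$$\alpha U^2\lesssim\lambda(x_0^2+\varepsilon^2|w_0|^2)+\varepsilon^2F^2+\alpha\tau^2U^2 .$$

Absorbing the last term,

$$\alpha U^2\lesssim\lambda(x_0^2+\varepsilon^2|w_0|^2)+\varepsilon^2F^2,\qquad\text{so}\quad U^2/\alpha\lesssim S^2. \tag{13}$$

**Step 3: the weak velocity.** By (6),

$$(\lambda+2\alpha)\|q\|^2=-2\beta\varepsilon\langle(v\cdot q)r\rangle+h\|Dq\|^2 .$$

Using $r=x+O(\varepsilon|f|)$ and (12) with $z=q$, we get $\alpha\|q\|^2\lesssim\varepsilon^2U^2+\varepsilon^2\|q\|F$. Thus

$$\|y-w\|^2\le\|q\|^2/\alpha^2\lesssim\tau^2U^2/\alpha+\tau^4F^2\lesssim S^2 .$$

**Step 4: the weak coordinate.** We have $r=x+\varepsilon v\cdot w+O(\varepsilon^2|x|)$ and $\|y\|\le F+O(S)$. By (12) with $z=y$ and (13),

$$\varepsilon^{-1}|\langle(v\cdot y)x\rangle|\le C\beta F^2+O(SF+S^2).$$

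Apply (7) to $yw^\top$ with $g=\Lambda^{-1}(vv^\top-\Sigma)$. By (11),

$$\langle(v\cdot y)(v\cdot w)\rangle=\langle y\cdot\Sigma w\rangle+O\big(\tau U(F+\|y\|)+\lambda|w_0|^2\big)\ge\sigma F^2-O(SF+S^2).$$

The last inequality uses Step 3 and $\|w\|^2\ge F^2-U^2$.

Fix $\beta$ with $C\beta\le\sigma/4$. For small $\tau$, Young's inequality now gives $\varepsilon^{-1}\langle(v\cdot y)r\rangle\ge\sigma F^2/2-O(I_0)$. Finally, (6) gives

$$\lambda(\|y\|^2-|w_0|^2)=-2\beta\tau\langle(v\cdot y)r\rangle+h\|Dy\|^2,$$

and $\|Dy\|^2\lesssim\gamma U^2/\alpha\lesssim\gamma S^2$. For small $\tau$ we conclude that

$$\lambda(\|y\|^2-|w_0|^2)+c\gamma F^2\le O(\gamma I_0). \tag{14}$$

In particular,

$$F^2\lesssim\lambda|w_0|^2/\gamma+I_0. \tag{15}$$

For weak errors $I_0\lesssim\lambda$. For all unit errors $I_0\lesssim\lambda(\alpha/\varepsilon^2+1/\alpha^2)$. Since $R\le2F^2$ by (8), these are the claimed bounds.

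**Step 5: finiteness.** The second moments, resolved by active key, solve a finite linear system with constant coefficients. Hence $\mathbb E|f_t|^2$ is, for large times, an exponential polynomial. It follows that $\{\lambda>0:F<\infty\}$ is an open half-line $(\lambda_*,\infty)$.

On every path, $|s|+\sqrt\beta|f|$ grows at exponential rate at most $C\sqrt\beta$. Thus $\lambda_*<1$ for small $\beta$. If $\lambda_*>0$, then (15) on $(\lambda_*,1]$ and monotone convergence give $F<\infty$ at $\lambda_*$, a contradiction. ∎

### C.3 Proof of Theorem 4.2(ii) and (iv)

For the upper bounds, take $\alpha=C_1\varepsilon$ or $\alpha=\varepsilon^{2/3}$ in Proposition 4.1. When the resulting bound exceeds one, use ${\rm P}\in\mathcal M$, or a flow with $\sqrt\beta=\lambda/4$. The latter has $|f_t|\le e^{\sqrt\beta t}|f_0|$ and hence risk at most $2|f_0|^2$.

For the lower bounds we use Lemma A.1. Let $\varepsilon^{4/3}\le\lambda\le\lambda_1$ with $\lambda_1$ small, and assume $T$ is mixing if $h=1$. We may assume $F<1$ from the weak error under consideration. For $h=1$, Lemma A.2 then places $(\alpha,\beta,\lambda)$ within $O(\lambda_1)$ of the compact set

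$$\mathcal K=\{0\le\alpha\le1,\ 0\le\beta\le2(2-\alpha),\ \lambda=0\}.$$

On $\mathcal K$, both roots of $\zeta^2-(2-\alpha-\beta)\zeta+1-\alpha$ lie in the closed unit disc.

We construct one linear observable $G$. Its mean controls the risk from weak errors, and its fluctuations control the risk from the strong direction.

**Step 1: operator bounds.** Put

$$\mathcal A=\Lambda(\Lambda+\alpha T_h),\qquad\beta'=(1+h\lambda)\beta,\qquad B=\frac\beta{1+\alpha+\beta}.$$

We claim that for $\psi\in\mathcal V$,

$$|\mathcal A\psi|\asymp(1+\alpha)|\psi|,\qquad|(\mathcal A+\beta'T_h)\psi|\asymp(1+\alpha+\beta)|\psi|. \tag{16}$$

The upper bounds are immediate, and the first claim is the case $\beta=0$ of the second.

For $h=0$, write $\mathcal A+\beta=(\Lambda-\zeta_1)(\Lambda-\zeta_2)$, where the $\zeta_j$ are the roots of $\zeta^2+\alpha\zeta+\beta$. They satisfy ${\rm Re}\,\zeta_j\le0$. On that half-plane, $(\Lambda-\zeta)^{-1}$ has norm $\lesssim1/(1+|\zeta|)$ on the complexification of $\mathcal V$. The claim follows from $(1+|\zeta_1|)(1+|\zeta_2|)\ge1+\alpha+\beta$.

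For $h=1$, the operator equals $(I-\zeta_1T)(I-\zeta_2T)$ on $\mathcal K$, with $|\zeta_j|\le1$. By mixing it is invertible on $\mathcal V$. Compactness gives a uniform bound on a neighborhood of $\mathcal K$.

**Step 2: the observable.** For any function $g$ from key indices to $\mathbb R^d$, define

$$G=\big[(\Lambda+\alpha T_h)g\big](X)\cdot f+(1-h\alpha)\,[T_hg](X)\cdot s .$$

Substituting (4) gives

$$\mathcal LG=\lambda G-\big[\mathcal Ag+\beta'k\,(k\cdot T_hg)\big](X)\cdot f. \tag{17}$$

We choose $g$ so that the bracket is constant. Fix a unit vector $e\in\mathbb R^{d-1}$. For $t\in\mathbb R$ and $\psi\in\mathcal V$, let

$$g=(t,e)+\mathcal A^{-1}\big(k\,\mathcal A\psi-\mathbb E_\pi[k\,\mathcal A\psi]\big)=(t,e)+\big(\psi+O(\varepsilon^2|\psi|),\ O(\varepsilon|\psi|)\big). \tag{18}$$

The second equality uses (16). We require $\mathcal A\psi+\beta'k\cdot T_hg=0$. This is the linear equation

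$$t+\frac{(\mathcal A+\beta'T_h)\psi}{\beta'}+O\big(\varepsilon^2(|t|+|\psi|)\big)=-\varepsilon\,v\cdot e .$$

The first two terms define an isomorphism from $\mathbb R\times\mathcal V$ onto all functions of the key index, whose value has norm $\asymp|t|+|\psi|/B$. Since $B\le1$, the perturbation is negligible. So there is a solution with $|t|+|\psi|/B\asymp\varepsilon$. Taking the $\pi$-mean of the equation gives $|t|\lesssim\varepsilon^3$, and hence $|\psi|\asymp\varepsilon B$.

The bracket in (17) is now the constant vector $m=\lambda(\lambda+\alpha)(t,e)-\mathbb E_\pi[k\,\mathcal A\psi]$. Since $\mathcal A\psi$ has mean zero and the keys differ by $O(\varepsilon)$,

$$\mathcal LG=\lambda G-m\cdot f,\qquad|m|\lesssim\lambda(\lambda+\alpha)+\varepsilon^2(1+\alpha)B. \tag{19}$$

**Step 3: weak errors.** Start from a weak error and take $e=w_0/|w_0|$. By (18) and $\lambda\ge\varepsilon^{4/3}$,

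$$G_0=\lambda+\alpha+O((1+\alpha)\varepsilon^2)\ge(\lambda+\alpha)/2 .$$

Equations (6) and (19) give $\lambda\mathbb EG_0=\langle m\cdot f\rangle$. Therefore

$$\lambda(\lambda+\alpha)\lesssim F\,\big[\lambda(\lambda+\alpha)+\varepsilon^2(1+\alpha)B\big]. \tag{20}$$

If $\lambda\ge\varepsilon$, the bracket is at most $2\lambda(\lambda+\alpha)$, so $F\gtrsim1$. By Lemma A.1, the weak exponent is $1$.

For the worst case, suppose from now on that $F\le\delta$ for every unit error, where $\delta<1$ is a small constant. We show that $\lambda\lesssim\varepsilon^{4/3}$. By (20), $\lambda(\lambda+\alpha)\lesssim\varepsilon^2(1+\alpha)B$. Thus $\alpha/(1+\alpha)\lesssim\varepsilon^{2/3}$, and

$$\alpha\le1,\qquad\lambda+\alpha\lesssim\varepsilon^2/\lambda,\qquad\lambda\lesssim\varepsilon,\qquad|m|\lesssim\varepsilon^2B. \tag{21}$$

In Steps 4–7 we keep the same $G$ and start the process from $f_0=(1,0)$. Put $\omega=\sqrt{1+\beta}$. By Lemma A.2,

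$$\|s^+\|^2\le4\beta\|r\|^2,\qquad\|f^+\|+\|s^+\|/\omega\lesssim1,\qquad\|r^+\|\lesssim\|r\|. \tag{22}$$

**Step 4: the residual persists.** Let $\mathcal E=|s|^2/\beta+r(r-h\,k\cdot s)$. Then $\mathcal E_0\ge1/2$, and (4) gives

$$D\mathcal E=-\frac\alpha\beta\,s\cdot(s+s^+).$$

A transition from $k$ to $k_j$ changes $\mathcal E$ by

$$(k_j\cdot f^+)(k_j\cdot f)-r^+r=O\big(\varepsilon|r||f^+|+\varepsilon|r^+||f|+\varepsilon^2|f||f^+|\big).$$

Equations (6) and (22) therefore give $\lambda\lesssim(\lambda+\alpha)\|r\|^2+\varepsilon\|r\|+\varepsilon^2$. Dividing by $\lambda$ and using (21),

$$1\lesssim(\varepsilon\|r\|/\lambda)^2+\varepsilon\|r\|/\lambda+\varepsilon^{2/3}.$$

Hence

$$\|r\|\gtrsim\lambda/\varepsilon. \tag{23}$$

**Step 5: its second moments barely depend on the key.** Let $\xi=(r,\ k\cdot s/\omega)$ and $Z=\xi\xi^\top$. By (4), $D\xi=A\xi$ for a constant $2\times2$ matrix $A$. Thus $DZ=\mathbf AZ$, where $\mathbf AZ=AZ+ZA^\top+hAZA^\top$.

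By (22), a transition changes $Z$ by $O(\varepsilon)$ in mean absolute value. Applying (6) to $gZ$ for a scalar function $g$, and using $\lambda\lesssim\varepsilon$,

$$\langle(\Lambda g)Z\rangle-\mathbf A\langle(T_hg)Z\rangle=O(\varepsilon|g|). \tag{24}$$

Let $\mathcal Z$ be the linear map $g\mapsto\langle gZ\rangle$ on $\mathcal V$. Then $\mathcal R:=\mathcal Z\Lambda-\mathbf A\mathcal ZT_h=O(\varepsilon)$. We claim that $\mathcal Z=O(\varepsilon)$.

For $h=0$,

$$A=\begin{pmatrix}0&\omega\\-\beta/\omega&-\alpha\end{pmatrix},$$

and $\beta\xi_1^2+\omega^2\xi_2^2$ is nonincreasing along $\dot\xi=A\xi$. This bounds $e^{uA}$ if $\beta\ge1$. If $\beta<1$, it bounds $\xi_2$ and hence $\dot\xi_1$. In both cases $e^{u\mathbf A}$ has norm $\lesssim(1+u)^2$. Since $e^{-u\Lambda}$ decays exponentially on $\mathcal V$,

$$\mathcal Z=\int_0^\infty e^{u\mathbf A}\,\mathcal R\,e^{-u\Lambda}\,du=O(\varepsilon).$$

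For $h=1$, $\mathcal R=(1+\lambda)\mathcal Z-(I+\mathbf A)\mathcal ZT$. On $\mathcal K$, the eigenvalues of $I+\mathbf A$ are products $\zeta_i\zeta_j$ of modulus at most one. By mixing, $\mathcal Z\mapsto\mathcal R$ is invertible there. By compactness its inverse is uniformly bounded nearby.

This proves the claim. Together with (24) at $g=1$, it gives

$$\langle\mathbf 1_{X=i}Z\rangle=\pi_i\langle Z\rangle+O(\varepsilon),\qquad\mathbf A\langle Z\rangle=O(\varepsilon). \tag{25}$$

**Step 6: the residual forces fluctuations.** For a function $\phi$ of the key index, put

$$\Gamma_i(\phi)=\sum_jT_{ij}(\phi_j-\phi_i)^2-h(L\phi)_i^2 .$$

This quadratic form is nonnegative and is unchanged by adding a constant to $\phi$. For $\phi\in\mathcal V$,

$$\sum_i\pi_i\Gamma_i(\phi)\gtrsim|\phi|^2. \tag{26}$$

For $h=0$ this follows from irreducibility. For $h=1$ the sum equals $|\phi|^2-|T\phi|^2$, and it follows from mixing.

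Let $\Gamma=\Gamma_X\big(G(\cdot,f^+,s^+)\big)$. By (18), up to a constant function and an error $O(\varepsilon|\psi|(|f^+|+|s^+|))$, the function $G(\cdot,f^+,s^+)$ equals

$$\Phi=r^+\,(\Lambda+\alpha T_h)\psi+(1-h\alpha)(k\cdot s^+)\,T_h\psi\ \in\mathcal V .$$

Here $k$ is the current key. So $\Phi$ is a fixed linear function of $\xi$, with norm $\lesssim\omega|\psi|$. From (22), (25) and (26),

$$\langle\Gamma\rangle\ge c\,\langle|\Phi|^2\rangle-C\varepsilon\omega^2|\psi|^2 .$$

For $h=0$, the $(1,1)$ and $(1,2)$ entries of $\mathbf A\langle Z\rangle=O(\varepsilon)$ give $\langle Z_{12}\rangle=O(\varepsilon)$ and $\langle Z_{22}\rangle=\beta\|r\|^2/\omega^2+O(\varepsilon)$. Hence

$$\langle|\Phi|^2\rangle=\big(|(\Lambda+\alpha)\psi|^2+\beta|\psi|^2\big)\|r\|^2+O(\varepsilon\omega^2|\psi|^2),$$

and the coefficient of $\|r\|^2$ is $\gtrsim\omega^2|\psi|^2$.

For $h=1$, we have $\omega\asymp1$ and $\Phi=(1+\lambda)r^+\psi-(1-\alpha)r\,T\psi$. The $(1,1)$ entry gives $\|r^+\|^2=\|r\|^2+O(\varepsilon)$. By mixing,

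$$\langle|\Phi|^2\rangle^{1/2}\ge\|r^+\||\psi|-\|r\||T\psi|\ge(c\|r\|-C\sqrt\varepsilon)|\psi| .$$

In both cases,

$$\langle\Gamma\rangle\ge\omega^2|\psi|^2\big(c\|r\|^2-C\varepsilon\big). \tag{27}$$

**Step 7: fluctuations cost risk.** We have $\mathcal L(G^2)=2G\,\mathcal LG+h(\mathcal LG)^2+\Gamma$. Insert (19), apply (6), and drop the nonpositive terms:

$$\langle\Gamma\rangle\le2\langle G\,m\cdot f\rangle-\lambda\langle G^2\rangle\le|m|^2F^2/\lambda\lesssim\varepsilon^4B^2/\lambda .$$

Combine this with (23), (27) and $|\psi|\asymp\varepsilon B$:

$$\frac{\lambda^2}{\varepsilon^2}\lesssim\|r\|^2\lesssim\varepsilon+\frac{\varepsilon^2}\lambda\lesssim\frac{\varepsilon^2}\lambda .$$

Thus $\lambda^3\lesssim\varepsilon^4$. For $C_2$ large and $\lambda\in[C_2\varepsilon^{4/3},\lambda_1]$, some unit error must therefore have $F>\delta$. Lemma A.1 completes the proof. ∎

### C.4 Proof of Theorem 4.3

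**Step 1: weak errors.** Use the notation of Appendix C.2 with $\alpha=\max\{C_1\varepsilon,\lambda\}$, which is at most $\beta_0$ for small $\varepsilon$ and $\lambda$. For a weak error $I_0\lesssim\lambda$, so (14) and (13) give

$$\|y\|^2-|w_0|^2\le C\gamma-c\gamma F^2/\lambda,\qquad U^2\lesssim\gamma(1+F^2).$$

The definition of $y$ gives $Dw=\alpha(y^+-w)$. By convexity, $D|w|^2\le\alpha(|y^+|^2-|w|^2)$. From (6) and (7),

$$\|w\|^2-|w_0|^2\le\frac{\alpha(1+h\lambda)}{\alpha+\lambda}\big(\|y\|^2-|w_0|^2\big).$$

The fraction lies in $[1/2,1]$. Since $F^2\le\|w\|^2+U^2$,

$$F^2\Big(1+\frac{c\gamma}{2\lambda}-C\gamma\Big)\le1+C\gamma .$$

Here $\gamma\lesssim\varepsilon$. For $\lambda\le1/\rho_0$ with $\rho_0$ large, it follows that $F^2\le1/(1+c'\gamma/\lambda)$ for a constant $c'>0$. Also $\gamma/\lambda\asymp\min\{\rho\varepsilon,\rho^2\varepsilon^2\}$, and $R_a\le F^2$ by (8). This is the first inequality in (3).

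The last inequality in (3) is Lemma C.1. The middle one holds once $c\min\{1/\varepsilon,\rho\}>C$.

**Step 2: every nonzero error.** Condition on the first key $k$. The projected error $(I-kk^\top)f_0$ is a multiple of a weak error. The risk of $a^{\rm m}$ is $F^2$ for the process started from this error, because in the discrete case exactly $N$ momentum updates remain. Step 1 holds for any initial law of the key, so it applies to this process.

The rules $\rm P$ and $\rm RP$ begin with the same projection, and Lemma C.1 applies to them conditionally on $k$. Averaging over $k$, the two bounds in (3) hold for $a^{\rm m}$ and $b\in\{{\rm P},{\rm RP}\}$ after multiplication by $\mathbb E_\pi|(I-kk^\top)f_0|^2$. This factor is positive for $f_0\ne0$, since the keys are not all parallel. ∎

## D Extended Related Work

**Random-query analysis.** The model, the reflect–project rule and the matched initialization are due to Anonymous (2026). For two keys they give exact risks for $\rm P$ and $\rm RP$ and the exact weak-axis infimum over $\mathcal D$, which already exhibit the exponent $2$. The present paper adds the tuned momentum exponents, the bounds for per-token momentum and gain schedules, and an ordering that is uniform in $\rho$.

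**Single-sample momentum.** Here the condition number of $\mathbb E_\pi kk^\top$ is $\kappa\asymp\varepsilon^{-2}$. Loizou & Richtárik (2020) and Alderman et al. (2024) show acceleration of the expected iterate, which does not bound the risk. For independent mini-batches of size $m$, Garg & Dereziński (2026) prove a mean-square rate of order $\min\{m/\kappa,\kappa^{-1/2}\}$, which gives no acceleration at $m=1$. Kidambi et al. (2018) rule out heavy-ball acceleration on specific instances, and Morwani et al. (2026) do so for Gaussian covariates at batch size one.

Our upper bounds are consistent with these results, because nearly collinear unit keys have almost no randomness in their strong curvature. Other momentum schemes accelerate least squares under independent sampling (Liu & Wright, 2016; Jain et al., 2018), and Hermant et al. (2024) connect stochastic acceleration to gradient correlation. Our results concern plain heavy ball, single Markov samples, and a risk that includes the whole transient.

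**Over-relaxation and transients.** Acceleration of two-block iterations by relaxation is well understood (Young, 1954; Fält & Giselsson, 2017; Peng & Yin, 2024). Goujaud et al. (2021) use periodic step sizes to improve on the heavy-ball rate for spectra with a gap. Mohammadi et al. (2021; 2022) quantify the transient growth of accelerated methods and their tradeoff between speed and additive noise. The exponent $4/3$ comes from a related tradeoff, in which the noise is generated by the transient itself.

**Techniques.** Inverting $\Lambda$ to remove Markov dependence is the Poisson-equation method of stochastic approximation (Benveniste et al., 1990). The shifted variable $y$ is a standard device in heavy-ball analysis (Ghadimi et al., 2015).
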